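# Approximation Schemes for the Multi-dimensional Minimum Knapsack Problem with Divisible Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimum knapsack problem with bounded integer variables and a fixed number $m$ of constraints. A constraint is *divisible* if, of any two of its positive coefficients, the smaller divides the larger. A single divisible constraint can be handled in polynomial time, and we ask how much of this tractability survives when several are imposed together. If all constraints are divisible, we compute a $(1+\varepsilon)$-approximation in time $(1/\varepsilon)^{O(\log(1/\varepsilon))}$ times a polynomial in the input size. For $m\ge4$ there is no fully polynomial scheme unless FPT = W[1], even if all nonzero constraint coefficients are powers of two. If one of the constraints is arbitrary, we obtain a scheme whose dependence on $\varepsilon$ is $2^{O(1/\varepsilon)}$. In that case a fully polynomial scheme exists for $m=2$, but not for $m\ge3$ unless P = NP.

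*Key words:* Multi-dimensional knapsack, Divisible utilities, Approximation scheme, Pareto-optimal solutions, Quasi-polynomial time

## 1. Introduction

An instance $I$ of the multi-dimensional minimum knapsack problem (mD-minKP) consists of demands $D_1,\dots,D_m$ and a set $N=\{1,\dots,n\}$ of items. Up to $b_j$ copies of item $j$ may be bought. Each copy costs $f_j>0$ and has utility $u_{ij}$ in dimension $i$. The problem reads

$$
\begin{aligned}
\min\quad & \sum_{j\in N} f_jx_j\\
\text{s.t.}\quad & \sum_{j\in N}u_{ij}x_j\ge D_i && i=1,\dots,m,\\
& x_j\in\{0,1,\dots,b_j\} && j\in N.
\end{aligned}
$$

All data are nonnegative integers. We write $|I|$ for the encoding length, OPT for the optimal value, and $f(x)$ and $u(x)$ for the cost and the utility vector of $x$. The instance is *binary* if all $b_j$ equal 1, and solutions are then identified with sets. Constraint $i$ is *divisible* if its positive utilities are totally ordered by divisibility. Different divisible constraints may use unrelated values and may rank the items in unrelated orders. Throughout, $m$ is fixed, hidden constants may depend on $m$, logarithms are in base 2, and $0<\varepsilon\le1/2$.

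Our purpose is to determine how well mD-minKP can be approximated when several of its constraints are divisible. An approximation scheme returns a feasible solution of cost at most $(1+\varepsilon)\mathrm{OPT}$. It is a PTAS if it takes polynomial time for each fixed $\varepsilon$, an EPTAS if it takes time $g(\varepsilon)|I|^{O(1)}$ for some function $g$, and an FPTAS if it takes time $(|I|/\varepsilon)^{O(1)}$.

The question is suggested by the work of Rapine and Yaman [16]. Their greedy algorithm loses one unit of guarantee per constraint, but it can start from any group of constraints that can be optimized exactly. Their first example is a divisible constraint, for which a polynomial algorithm [19] and a description of the convex hull [14] are known. For one divisible and one arbitrary constraint they obtain a guarantee of 2, and of 5/3 after filtering. To use several divisible constraints in this way, one needs to know whether constraints that are easy separately remain easy together.

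For arbitrary utilities the situation is well understood. Frieze and Clarke [6] give a PTAS; see [15] and [8] for bounded integer and mixed-integer versions. With two constraints there is no FPTAS unless P = NP [11], and no EPTAS unless FPT = W[1] [9]. These lower bounds were stated for maximization and carry over to minimization (see [8]). Bringmann, Kulik and Węgrzycki [1] recently reduced the running time for binary maximization to $n^{(m-1)/(2\varepsilon)+O(m)}$. Among structured cases, Caprara et al. [2] give an FPTAS for maximization under one knapsack and one cardinality constraint. Gribanov [7] gives a scheme whose running time is linear in the largest subdeterminant, which may be exponential for divisible utilities. We know of no earlier scheme for several divisible constraints in which the exponent of $n$ is sublinear in $1/\varepsilon$.

The table below summarizes our results. Running times omit a factor $|I|^{O(1)}$.

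| Constraints | Running time | Lower bound |
|---|---|---|
| all divisible | $(1/\varepsilon)^{O(\log(1/\varepsilon))}$ | NP-hard for $m\ge2$; no FPTAS for $m\ge4$ unless FPT = W[1] |
| one arbitrary, one divisible | $(1/\varepsilon)^{O(1)}$ | NP-hard (classical) |
| one arbitrary, at least two divisible | $2^{O(1/\varepsilon)}$ | no FPTAS unless P = NP |

The first line is the main result. It rests on a combinatorial fact: with divisible utilities, a binary instance has only $n^{O(\log C)}$ undominated solutions of cost at most $C$, up to ties, however large the utilities are. We also show that the exponents $\log(1/\varepsilon)$ and $1/\varepsilon$ cannot be replaced by smaller powers of themselves, for $m\ge4$ and $m\ge3$ respectively, unless 3-SAT with $M$ clauses can be solved in time $2^{O(M^\gamma)}$ for some $\gamma<1$. We do not settle whether two or three divisible constraints admit an FPTAS.

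Section 2 treats binary instances with small costs. Section 3 turns this into an approximation scheme for arbitrary costs and upper bounds. Section 4 allows one arbitrary constraint. The lower bounds are proved in Section 5, and Section 6 concludes.

## 2. A dynamic program for binary instances with small costs

In this section the instance is binary and all constraints are divisible. Given an integer $C\ge1$, we look for an optimal solution provided that $\mathrm{OPT}\le C$. We use the dominance recursion of Nemhauser and Ullmann [13], and our contribution is the bound on the number of solutions that it keeps.

Two sets $S$ and $T$ are *comparable* if $u(S)\ge u(T)$ or $u(T)\ge u(S)$ componentwise. With arbitrary utilities, all subsets of the same cardinality may be pairwise incomparable. The next lemma shows that divisible utilities behave very differently.

**Lemma 1.** *For each $m\ge0$ there is a constant $K_m$ with the following property. Let $Z$ be a set of items with divisible utilities in $m$ dimensions. Suppose that the subsets of $Z$ are colored with at most $2^\ell$ colors, where $\ell\ge0$ is real, so that distinct subsets of the same color are never comparable. Then $|Z|\le K_m\ell$.*

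**Proof.** We use induction on $m$. For $m=0$ any two sets are comparable, so $K_0=1$ works. Let $m\ge1$, and choose a positive integer $Q$ such that $\delta=\log(Q+1)/Q$ is at most $1/(2K_{m-1})$.

Let $Y_i$ be the set of items of $Z$ whose utility in dimension $i$ is shared by at least $Q$ items of $Z$. Let $n_1,n_2,\ldots\ge Q$ be the multiplicities of these utilities. Since $\log(x+1)/x$ is decreasing, $u_i(S)$ takes at most $\prod_e(n_e+1)\le2^{\delta|Y_i|}$ values for $S\subseteq Y_i$. Recolor each $S\subseteq Y_i$ by the pair formed by its old color and $u_i(S)$. Distinct sets of the same new color are incomparable in the other $m-1$ dimensions. By induction $|Y_i|\le K_{m-1}(\ell+\delta|Y_i|)$, and hence $|Y_i|\le2K_{m-1}\ell$.

It remains to bound the size of $Z_1=Z\setminus\bigcup_iY_i$. As long as $Z_t$ is nonempty, let $v_i$ be its largest utility in dimension $i$. Form $G_t$ by picking, for each $i$, one item of $Z_t$ that attains $v_i$, and put

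$$Z_{t+1}=\{j\in Z_t:\ u_{ij}<v_i/(2m)\text{ for all }i\}.$$

This produces disjoint nonempty sets $G_1,\dots,G_r$. Distinct positive utilities of a dimension differ by a factor of at least 2, so the interval $[v_i/(2m),v_i]$ contains at most $1+\log(2m)\le2m$ distinct utilities. Each belongs to fewer than $Q$ items of $Z_1$. Thus a step removes at most $2m^2Q$ items, and $|Z_1|\le2m^2Qr$.

Since $|G_{t+1}|\le m$, we have $u(G_{t+1})\le u(G_t)/2$, and therefore $u(G_t)\ge\sum_{s>t}u(G_s)$. Any two unions of sets $G_t$ are consequently comparable: the larger is the one containing the first $G_t$ on which they differ. These $2^r$ unions have different colors, so $r\le\ell$. We may take $K_m=2mK_{m-1}+2m^2Q$. □

We say that $T$ *beats* $S$ if $f(T)=f(S)$, $u(T)\ge u(S)$, and either $u(T)\ne u(S)$ or $\sum_{j\in T}2^j<\sum_{j\in S}2^j$. This is a strict partial order, and it is preserved when the same new items are added to both sets. Of two distinct comparable sets of equal cost, one beats the other. Let $\mathcal E_t$ be the family of subsets of $\{1,\dots,t\}$ of cost at most $C$ that no subset of $\{1,\dots,t\}$ beats.

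A family *shatters* a set $Z$ if every subset of $Z$ is the intersection of $Z$ with a member of the family. By the Sauer–Shelah lemma [17, 18], a family on $n$ elements that shatters no set of more than $d$ elements has at most $\sum_{s\le d}\binom ns\le(n+1)^d$ members. We combine this with an exchange argument in the spirit of Eisenbrand and Shmonin [5].

**Lemma 2.** *For every $t$, we have $|\mathcal E_t|\le(n+1)^{K_m\log(C+1)}$.*

**Proof.** Let $Z$ be shattered by $\mathcal E_t$. Then $Z$ is contained in a member of $\mathcal E_t$, so all its subsets have cost in $\{0,\dots,C\}$. Suppose that $T'\subseteq Z$ beats $T\subseteq Z$, and take $S\in\mathcal E_t$ with $S\cap Z=T$. Then $(S\setminus Z)\cup T'$ beats $S$, a contradiction. Coloring the subsets of $Z$ by their cost therefore meets the hypothesis of Lemma 1, and $|Z|\le K_m\log(C+1)$. □

**Theorem 1.** *For a binary instance with $m$ divisible constraints, one can find an optimal solution, or conclude that no solution costs at most $C$, in time $(n+1)^{O(\log(C+1))}|I|^{O(1)}$.*

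**Proof.** We have $\mathcal E_0=\{\emptyset\}$, and $S\in\mathcal E_t$ implies $S\setminus\{t\}\in\mathcal E_{t-1}$. So the candidates for $\mathcal E_t$ are the sets $S$ and $S\cup\{t\}$ of cost at most $C$ with $S\in\mathcal E_{t-1}$. A candidate outside $\mathcal E_t$ is beaten by a member of $\mathcal E_t$, so pairwise comparisons of the candidates yield $\mathcal E_t$. An optimal solution of cost at most $C$ either lies in $\mathcal E_n$ or is beaten by a member of $\mathcal E_n$, which is then optimal as well. Lemma 2 gives the running time. □

The exponent in Lemma 2 has the right order already for $m=2$. Let $C=2^r-1$ and $\beta=2^r$, and take groups $s=0,\dots,r-1$ of $q$ items each. Item $a\in\{1,\dots,q\}$ of group $s$ has cost $2^s$ and utilities $(\beta^{sq+a},\beta^{sq+q+1-a})$. Let $S$ contain one item per group, and let $T$ satisfy $f(T)=C$ and $u(T)\ge u(S)$. Then $T$ has fewer than $\beta$ items and can afford only one from the last group. The two dimensions force it to take the same one as $S$. Continuing downwards gives $T=S$, so $|\mathcal E_n|\ge q^r=(n/r)^{\log(C+1)}$.

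## 3. An approximation scheme for mD-minKP

We now allow arbitrary costs and upper bounds. We first filter out the cheap items, without using divisibility. We then use divisibility to reduce the number of expensive items to a polynomial in $1/\varepsilon$.

Let $k=\lceil2(m+1)/\varepsilon\rceil$. By trying polynomially many powers of two, we may assume that we know $B$ with $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$. Item $j$ is *cheap* if $f_j\le B/k$, and *expensive* otherwise. Split an optimal solution into its cheap part $x^c$ and its expensive part $x^e$. The latter has fewer than $k$ copies in total. The cheap part can be replaced by a member of a short list; a similar list is built by other means in [1].

**Lemma 3.** *In time $(k|I|)^{O(1)}$ one can list integer vectors $0\le y\le b$, supported on cheap items, one of which satisfies $u(y)\ge u(x^c)$ and $f(y)\le f(x^c)+mB/k$.*

**Proof.** Consider the linear program over the cheap items

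$$\min\{f(y):\ u(y)-s=u(x^c),\ 0\le y\le b,\ s\ge0\}.$$

Perturb each cost $f_j$ to $f_j+\eta^j$, with $\eta>0$ infinitesimal, and take an optimal basis with solution $\bar y$. This solution is also optimal for the original costs, so $f(\bar y)\le f(x^c)\le B$.

The reduced cost of a nonbasic item $j$ is a polynomial in $\eta$ in which $\eta^j$ has coefficient 1. It is thus nonzero, and its sign tells whether $\bar y_j=0$ or $\bar y_j=b_j$. These signs can be computed from the basis alone, without knowing $u(x^c)$.

For each of the at most $m$ basic items, let $t_j=\lfloor B/(kf_j)\rfloor\ge1$ and replace $\bar y_j$ by $\min\{b_j,\ t_j\lceil\bar y_j/t_j\rceil\}$. This decreases no utility and costs at most $B/k$ per item. Since $\bar y_j\le B/f_j\le2kt_j$, the multiplier $\lceil\bar y_j/t_j\rceil$ lies in $\{0,\dots,2k\}$. It suffices to enumerate the at most $(n+m)^m(2k+1)^m$ choices of a basis and multipliers. □

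In a binary instance, call a set *short* if it has at most $k$ items and cost at most $k^2+k$. The *restricted problem* asks for a feasible set that costs no more than any short feasible set, provided that a short feasible set exists.

**Lemma 4.** *A $(1+\varepsilon)$-approximation for $I$ can be computed in time $(|I|/\varepsilon)^{O(1)}$, apart from the time needed to solve $(|I|/\varepsilon)^{O(1)}$ restricted problems. The utility vectors in these problems are utility vectors of items of $I$.*

**Proof.** For each listed vector $y$, form the binary instance with $\min\{b_j,k\}$ copies of each expensive item, costs $c_j=\lceil k^2f_j/B\rceil$ and demands $D-u(y)$. Constraints with nonpositive demand are dropped. We add $y$ to the answer and keep the cheapest feasible result.

For the vector $y$ of Lemma 3, $x^e$ is feasible. It is also short, because $c(x^e)\le k^2f(x^e)/B+k$. The returned set $S$ therefore satisfies

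$$f(S)\le \frac{B}{k^2}\,c(S)\le\frac{B}{k^2}\,c(x^e)\le f(x^e)+\frac Bk.$$

The total cost is at most $\mathrm{OPT}+(m+1)B/k\le(1+\varepsilon)\mathrm{OPT}$. □

Now consider one divisible constraint of a restricted problem, with demand $R>0$ and set of positive utilities $W\neq\emptyset$. A *pattern* is a multiset of at most $k$ elements of $W$ whose sum is at least $R$, but falls below $R$ if any element is deleted or replaced by a smaller element of $W$. The positive utilities of any short feasible set can be turned into a pattern by such deletions and replacements.

**Lemma 5.** *There are at most $4^k$ patterns, and they can be listed in time $4^k$ times a polynomial. Moreover, one can compute in polynomial time a set $W'\subseteq W$ of at most $k(k+1)$ values that contains the elements of all patterns.*

**Proof.** For $r>0$, let $\mathrm{up}(r)$ be the smallest element of $W$ that is at least $r$, or $\max W$ if there is none. We read a pattern in nonincreasing order, keeping the residual demand $r$ and a pointer $w\in W$. Initially $r=R$ and $w=\mathrm{up}(R)$. There are two moves.

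- *Take*, if the next element equals $w$. Replace $r$ by $r-w$. Stop if $r\le0$, and otherwise replace $w$ by $\min\{w,\mathrm{up}(r)\}$.
- *Descend*, otherwise. Replace $w$ by its predecessor $w^-$ in $W$.

By minimality of the pattern, $r$ stays positive until the last element is taken, and the next element never exceeds $\mathrm{up}(r)$. So the next element never exceeds $w$, and the process reads the whole pattern.

Consider the potential $\pi=\lceil r/w\rceil$, which starts at a value of at least 1 and ends at 0. A take decreases $\pi$ by exactly one, because if the pointer is lowered afterwards, then $\pi=1$ both before and after the lowering. At a descent, $w\le\mathrm{up}(r)$ gives $r>w^-$, and we also have $r>(\pi-1)w\ge2(\pi-1)w^-$. The new potential is thus at least $\max\{2,2\pi-1\}\ge\pi+1$. As there are at most $k$ takes, there are at most $k-1$ descents. The pattern is determined by its word of at most $2k-1$ moves, which proves the first statement.

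For the second, let $\rho(w)\in\{1,\dots,w\}$ be congruent to $R$ modulo $w$, and put $J(w)=\mathrm{up}(\rho(w))\le w$. If $w'\in W$ and $J(w)\le w'\le w$, then $w'$ divides $w$ and $\rho(w)\le w'$. Hence $\rho(w')=\rho(w)$ and $J(w')=J(w)$. So the level sets of $J$ partition $W$ into intervals, and $J$ maps each interval to its smallest element.

All elements taken so far are multiples of the pointer, so $r\equiv R\pmod w$ at all times. If a take lowers the pointer, the new residual demand is therefore $\rho(w)$, and the pointer moves to $J(w)$. Thus only a descent can leave an interval, and it enters the next interval at its largest element. The pointer visits at most $k$ consecutive intervals, starting with that of $\mathrm{up}(R)$. In each of them it can visit only the entry point, the next $k-1$ values, and the smallest value. These values form $W'$. □

We can now state the main algorithmic result.

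**Theorem 2.** *For fixed $m$, mD-minKP with divisible constraints has an approximation scheme with running time $(1/\varepsilon)^{O(\log(1/\varepsilon))}|I|^{O(1)}$.*

**Proof.** By Lemma 4 it suffices to solve a restricted problem. In each dimension, round every utility down to the nearest element of $W'\cup\{0\}$. The constraints remain divisible, and no infeasible set becomes feasible. A short feasible set remains feasible, since in each dimension its rounded utilities still dominate a pattern.

There are now at most $(k^2+k+1)^m$ different utility vectors. For each of them keep only the $k$ cheapest items. Every short feasible set can be replaced, at no greater cost, by one made of kept items. Theorem 1, applied to these $k^{O(1)}$ items with $C=k^2+k$, solves the restricted problem in time $k^{O(\log k)}|I|^{O(1)}$. □

## 4. Knapsack problems with one arbitrary constraint

Lemma 1 fails as soon as one constraint is arbitrary, as the utility vectors $(2^j,2^n-2^j)$ show. However, a single arbitrary constraint can serve as the objective of a dynamic program whose states record the cost and the divisible constraints.

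**Theorem 3.** *For fixed $m$, if all constraints but one are divisible, then mD-minKP has an approximation scheme with running time $2^{O(1/\varepsilon)}|I|^{O(1)}$. If moreover $m=2$, it has an FPTAS.*

**Proof.** Let constraint $m$ be the arbitrary one. Again it suffices to solve a restricted problem.

Enumerate the at most $4^{k(m-1)}$ choices of one pattern for each divisible constraint, and regard the elements of these patterns as slots. In each divisible dimension, a selected item may fill at most one slot, whose value must not exceed its utility. Process the items one by one. For each set of filled slots and each cost up to $k^2+k$, store the largest attainable utility in dimension $m$. There are $2^{O(k)}$ states per item and $k^{O(1)}$ transitions per state.

A final state in which all slots are filled and demand $m$ is met gives a feasible set. Conversely, every short feasible set leads to such a state of the same cost, for some choice of patterns. We return the cheapest set found.

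For $m=2$, patterns are not needed. Sort the items by nonincreasing $u_{1j}$, and let the utility following the last item be 0. After $t$ items, the state consists of the cost and the residual demand $r$ in dimension 1, with all values $r\le0$ merged. We store the largest utility in dimension 2. States with $r>k\,u_{1,t+1}$ are discarded, since $k$ further items cannot complete them. If $u_{1,t+1}>0$, it divides all earlier utilities, so $r$ is determined modulo $u_{1,t+1}$. In all cases at most $k+1$ values of $r$ remain, and the dynamic program has polynomial size. □

## 5. Lower bounds

Theorem 2 leaves little room for an NP-hardness proof against an FPTAS: a polynomial reduction with polynomially bounded $1/\varepsilon$ would place NP in quasi-polynomial time. We reduce instead from constraint satisfaction with few constraints. A refutation of the Exponential Time Hypothesis has recently been claimed (see [1]), so we do not assume it, and we state the consequences for 3-SAT explicitly.

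The first step shows that one divisible constraint, together with the objective, can enforce two kinds of multiple choice. Partition the items of a binary instance into nonempty *positive* classes $P_0,\dots,P_{g-1}$ and *negative* classes $P'_0,\dots,P'_{h-1}$.

- An item of $P_s$ has cost $2^s$ and utility $4^s$.
- An item of $P'_s$ has cost $2^g3^s$ and utility $2^s\Lambda$, where $\Lambda$ is a power of two exceeding the total utility of the positive classes.

A set is *regular* if it selects exactly one item of each positive class and omits exactly one item of each negative class. All regular sets have the same cost $F$ and the same utility $U$.

**Lemma 6.** *Every set of cost at most $F$ and utility at least $U$ is regular.*

**Proof.** We use the following observation. For $\theta>2$, the all-ones vector is the unique maximizer of $\sum_{s<d}z_s\theta^s$ over the nonnegative integer vectors with $\sum_{s<d}z_s2^s\le2^d-1$. Indeed, if $z_s\ge2$, then $s<d-1$, and trading two units of $z_s$ for one unit of $z_{s+1}$ is an improvement.

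Suppose that the set selects $p_s$ items of $P_s$ and omits $o_s$ items of $P'_s$. The hypotheses read

$$\sum_s(p_s-1)4^s\ge\Lambda\sum_s(o_s-1)2^s,\qquad \sum_s(p_s-1)2^s\le2^g\sum_s(o_s-1)3^s.$$

The first left-hand side is less than $\Lambda$, and the second is greater than $-2^g$. By integrality, $\sum_s(o_s-1)2^s\le0$ and $\sum_s(o_s-1)3^s\ge0$. The observation with $\theta=3$ gives $o_s=1$ for all $s$. Both right-hand sides now vanish, and the observation with $\theta=4$ gives $p_s=1$ for all $s$. □

Three more constraints suffice to test such choices for consistency. An instance of *2-CSP* has variables with domain $\{1,\dots,q\}$ and $\kappa$ constraints. Each constraint $e$ lists the allowed pairs of values for two distinct variables. We may assume that no list is empty and that every variable occurs in some constraint. We number the pairs of each list from 1, and write $a_v$ for the value that pair $a$ gives to the variable $v\in e$.

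**Lemma 7.** *From a 2-CSP instance one can construct, in time polynomial in $\kappa$ and $q$, a feasible binary instance of 4D-minKP and an integer $F$ such that $\mathrm{OPT}\le F$ if and only if the 2-CSP instance is satisfiable. All positive utilities are powers of two, and the total cost of the items is at most $2^{O(\kappa)}q^2$.*

**Proof.** If $v$ occurs in $d$ constraints, assign to these constraints the first $d$ terms of the sequence $1,1,2,4,8,\dots$ as multipliers $\mu_{ev}$. Their sum $\mu_v=2^{d-1}$ is a power of two. Let $\beta$ be the smallest power of two exceeding $4\kappa+\sum_v\mu_v$, and put $H=q^2$.

We call the variables and constraints *stages*, and number the stages by $\sigma=0,1,2,\dots$, variables first. For a stage $s$ and $1\le a\le H$, define

$$\omega_s(a)=\beta^{\sigma(s)H+a},\qquad\bar\omega_s(a)=\beta^{\sigma(s)H+H+1-a}.$$

Different stages thus use disjoint ranges of exponents. There is a class $X_e$ for each constraint $e$, a class $Y_v$ for each variable $v$, and classes $A_{ev}$ and $A'_{ev}$ for each $v\in e$. Their utilities in the first three dimensions are as follows.

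| Class | Item | Dimension 1 | Dimension 2 | Dimension 3 |
|---|---|---|---|---|
| $X_e$, positive | pair $a$ of $e$ | $4\omega_e(a)$ | $2\bar\omega_e(a)$ | $2\bar\omega_e(a)$ |
| $A_{ev}$, negative | pair $a$ of $e$ | $\omega_e(a)$ | $\bar\omega_e(a)$ | $\mu_{ev}\omega_v(a_v)$ |
| $A'_{ev}$, negative | pair $a$ of $e$ | $\omega_e(a)$ | $\mu_{ev}\bar\omega_v(a_v)$ | $\bar\omega_e(a)$ |
| $Y_v$, positive | value $z$ | $0$ | $\mu_v\bar\omega_v(z)$ | $\mu_v\omega_v(z)$ |

For $i\le3$, let $D_i$ be the total utility of the negative classes in dimension $i$. The costs, the fourth constraint with $D_4=U$, and the threshold $F$ are those of Lemma 6. The set of all items is feasible. There are at most $7\kappa$ classes of at most $q^2$ items each, which gives the bound on the total cost.

By Lemma 6, $\mathrm{OPT}\le F$ if and only if some regular set satisfies the first three constraints. For a regular set these constraints say that

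$$u_i(\text{selected positive items})\ \ge\ u_i(\text{omitted negative items}),\qquad i=1,2,3.\tag{1}$$

Given a satisfying assignment, select and omit the items that agree with it. The terms of each stage then cancel, and (1) holds with equality.

Conversely, let a regular set satisfy (1). We show that the terms of each stage cancel, in decreasing order of $\sigma$. Suppose that the terms of all higher stages have been cancelled. If the left-hand term of the current stage in some dimension has exponent $y$, then the remaining left-hand side is less than $\beta^{y+1}$, by the choice of $\beta$. So no remaining right-hand term in that dimension has an exponent greater than $y$.

If the stage is a constraint $e$, let $a$ be the pair selected in $X_e$. Dimension 1 shows that the pairs omitted in the four negative classes of $e$ have numbers at most $a$. Dimension 2 shows that those omitted in the classes $A_{ev}$ have numbers at least $a$, and dimension 3 shows the same for the classes $A'_{ev}$. All four therefore equal $a$, and the terms of stage $e$ cancel.

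If the stage is a variable $v$, let $z$ be the value selected in $Y_v$. All constraints have already been treated. So for each $e\ni v$, both $A_{ev}$ and $A'_{ev}$ omit the pair $a$ selected in $X_e$. Dimension 3 gives $a_v\le z$, and dimension 2 gives $a_v\ge z$. Hence $a_v=z$, and the terms of stage $v$ cancel.

The values selected in the classes $Y_v$ thus agree with an allowed pair of every constraint. □

The second part of the next theorem compresses a formula by routing. This technique is due to Marx [12], and Beneš networks are used for the same purpose in [3].

**Theorem 4.** *Fix $m\ge4$, and consider binary instances in which all positive utilities are powers of two.*

*(i) There is no FPTAS unless FPT = W[1].*

*(ii) For $0<\delta\le1$, a scheme with running time $(1/\varepsilon)^{O(\log^{1-\delta}(1/\varepsilon))}|I|^{O(1)}$ would solve 3-SAT with $M$ clauses in time $2^{O((M\log M)^{1-\delta/2})}$.*

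**Proof.** Constraints can be repeated, so let $m=4$. With $\varepsilon=1/(F+1)$, a scheme decides whether $\mathrm{OPT}\le F$ in Lemma 7, and $1/\varepsilon\le2^{O(\kappa)}q^2$.

(i) An FPTAS would solve 2-CSP in time $2^{O(\kappa)}q^{O(1)}$. Finding a clique of size $s$ in a graph with $q$ vertices is a 2-CSP with $\kappa=\binom s2$. This problem is W[1]-complete with parameter $s$ [4].

(ii) Choose $r=2^h=\Theta(\sqrt{M/\log M})$ with $h\ge1$. After repeating literals and fewer than $r$ clauses, split the clauses into $r$ blocks, each with exactly $t=O(M/r)$ occurrences of literals. Let $\tau$ be a permutation of the occurrences that has one cycle for each Boolean variable. The formula is satisfiable if and only if each occurrence $o$ can be given a bit, standing for the value of its variable, so that all clauses hold and $o$ and $\tau(o)$ always get the same bit.

For each $o$, join a left copy of its block to a right copy of the block of $\tau(o)$. This bipartite multigraph is $t$-regular, so it splits into $t$ perfect matchings. The Beneš network has $2h+1$ layers of $r$ nodes and $4hr$ arcs. It realizes any perfect matching between its first and last layers by node-disjoint paths, computable in polynomial time [10, Section 3.2]. Routing all $t$ matchings gives each occurrence $o$ a path from its block to the block of $\tau(o)$, and every node lies on $t$ paths.

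Create a 2-CSP variable for each node, whose value consists of one bit for each path through the node. For each arc, require its two ends to agree on the paths that use it. For each block, add a constraint between its first-layer and last-layer nodes. It requires that, for each occurrence $o$ of the block, the paths of $o$ and $\tau^{-1}(o)$ carry the same bit, and that these bits satisfy the clauses of the block.

This 2-CSP instance is satisfiable if and only if the formula is. Both $\kappa=4hr+r$ and $\log q=t$ are $O(\sqrt{M\log M})$. Hence $|I|$ and $1/\varepsilon$ are $2^{O(\sqrt{M\log M})}$, and the claim follows. □

We finally turn to the limits of Theorem 3. The arbitrary constraint is used, as in [9, 11], to turn inequalities into equations.

**Theorem 5.** *Binary 2D-minKP is NP-hard even if all positive utilities are powers of two. With one further, arbitrary constraint, there is no FPTAS unless P = NP, even for unit costs. For the latter problem and $0<\gamma<1$, a scheme with running time $2^{O(\varepsilon^{-\gamma})}|I|^{O(1)}$ would solve 3-SAT with $M$ clauses in time $2^{O(M^\gamma)}$.*

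**Proof.** We start from the usual reduction to exact cover. The ground set $E$ consists of the $\nu\le3M$ Boolean variables, the $M$ clauses, and the occurrences of literals. The family $\mathcal T$ has two kinds of sets:

- for each variable and truth value, the variable together with its occurrences that this value makes false;
- for each clause and each nonempty set of its occurrences, the clause together with these occurrences.

Exact covers correspond to satisfying assignments, and each consists of $\nu+M$ sets.

For each $T\in\mathcal T$, create an item $(T,e)$ for every $e\in T$, and one item $(T,*)$. Let the numbers $\mu_{Te}$, $e\in T$, be the first $|T|$ terms of $1,1,2,4,\dots$, and let $\mu_T$ be their sum. Number the sets and elements by $\sigma$, and let $\beta$ be the smallest power of two exceeding $|\mathcal T|$ and every $2\mu_T$. Define

$$u(T,e)=\big(\mu_{Te}\beta^{\sigma(T)},\ \beta^{\sigma(e)}\big),\qquad u(T,*)=\big(\mu_T\beta^{\sigma(T)},\ 0\big),$$

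$$D_1=\sum_{T\in\mathcal T}\mu_T\beta^{\sigma(T)},\qquad D_2=\sum_{e\in E}\beta^{\sigma(e)}.$$

Call a set of items *tight* if it meets both demands with equality. No carries occur in base $\beta$. Equality in dimension 1 therefore means that, for each $T$, the set contains either $(T,*)$ and no $(T,e)$, or every $(T,e)$ and not $(T,*)$. Equality in dimension 2 then means that the sets $T$ of the second kind form an exact cover. So a tight set exists if and only if the formula is satisfiable. Every tight set has $s=|E|+|\mathcal T|-\nu-M=O(M)$ items.

With costs $f_j=u_{1j}+u_{2j}$, we have $\mathrm{OPT}=D_1+D_2$ if and only if a tight set exists. This proves the first statement.

For the other two, take unit costs and $\Lambda=u_1(N)+u_2(N)$, and add the constraint with

$$u_{3j}=\Lambda-u_{1j}-u_{2j},\qquad D_3=s\Lambda-D_1-D_2.$$

The set $N$ is feasible, since $n>s$. Summing the three constraints shows that a feasible set has at least $s$ items, with equality only if it is tight. Conversely, every tight set is feasible. A scheme run with $\varepsilon=1/(s+1)$ thus decides satisfiability. □

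## 6. Conclusion

A fixed number of divisible constraints is NP-hard to handle exactly, but can be approximated in time quasi-polynomial in $1/\varepsilon$. From four constraints on, this dependence cannot be made polynomial unless FPT = W[1]. An EPTAS survives the addition of one arbitrary constraint, and under the same assumption [9] shows that it does not survive a second. Section 2 uses only that distinct positive utilities of a constraint differ by a factor of at least 2. Under this weaker condition, Theorem 1 and Lemma 4 still give a scheme with running time $(n/\varepsilon)^{O(\log(1/\varepsilon))}|I|^{O(1)}$.

The existence of an FPTAS for two or three divisible constraints remains open. Our reduction spends one constraint on enforcing choices and three on comparing them, and we do not see how to save any of the four. On the other hand, the example following Theorem 1 shows that an FPTAS cannot be obtained by listing all undominated solutions, even in two dimensions. It would have to exploit the demands, as Lemma 5 does.
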